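\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\f}{\mathsf f}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{The Second-Order Term of the Maximum Satisfiability Threshold of Regular Random Formulas with Long Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-CNF formula is $p$-satisfiable if some assignment violates at most a fraction $(1-p)2^{-k}$ of its clauses. For regular random formulas, Rathi, Aurell, Rasmussen and Skoglund bounded the $p$-satisfiability threshold from below under a hypothesis that they checked numerically. For every $k$ above an absolute constant and every $p\in(0,1)$, we prove unconditional bounds which identify the leading correction to the first moment bound. The threshold density is $(\ln2-\delta)/I$ up to a relative error $O(k^62^{-k})$. Here $I$ is an explicit first moment rate, and $\delta$ is the probability that one explicit Poisson variable falls below another, with ties counted half. For $p\ge100(\ln k)/k$ the bounds leave at most one literal degree undecided. In the uniform model, the same correction reduces the relative error $O(k2^{-k/2})$ of Achlioptas, Naor and Peres to $O(k^62^{-k})$, again uniformly in $p$.
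\end{abstract}

\section{Regular Formulas and Background}
A $k$-SAT formula on $n$ Boolean variables consists of $m=\alpha n$ clauses, each the OR of $k$ literals. The number $\alpha$ is its density. For $\sigma\in\{0,1\}^n$, let $H(\sigma)$ count the clauses violated by $\sigma$, and put $H^*=\min_\sigma H(\sigma)$. We write $h$ for the binary entropy and $D$ for the Kullback--Leibler divergence, both in nats.

In the \emph{uniform} model the $km$ literals are independent and uniform. In the \emph{regular} model of \cite{BDIS05}, each of the $2n$ literals owns $r$ slots, and a uniformly random bijection matches the slots with the $km$ positions in the clauses. Thus $\alpha=2r/k$.

Fix $p\in(0,1)$ and put $u=(1-p)2^{-k}$. A formula is \emph{$p$-satisfiable} if $H^*\le um$. Let $\alpha(p)$ be the supremum of the densities at which a regular formula is $p$-satisfiable with high probability (w.h.p.), and $\alpha^*(p)$ the infimum of those at which w.h.p.\ it is not. Define
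\[
\varphi=p+(1-p)\ln(1-p),\qquad \alpha_u=\frac{2^k\ln2}{\varphi},\qquad
\lambda=\frac{k\ln2}{\varphi},\qquad M=e^{-\lambda(1-\sqrt{1-p})^2}.
\]
We will see that $2^{-k}\le M\le2^{-k/2}$.

In \cite{ANP07}, Achlioptas, Naor and Peres placed the threshold of the uniform model between $(1-20kM)\alpha_u$ and $\alpha_u$ for large $k$. In \cite{RARS10}, Rathi, Aurell, Rasmussen and Skoglund proved $\alpha^*(p)\le\alpha_u$ for the regular model. Their main theorem gives a lower bound on $\alpha(p)$ provided that uncorrelated pairs dominate the second moment. They tested this condition numerically for $k=3,6,12$ and conjectured that the ratio of their bounds tends to one.

More is known at the two ends of the range of $p$. For $p=1$ and large $k$, the threshold was located in \cite{CP16,DSS22}; the appendix of \cite{CP16} treats regular formulas, allowing $o(n)$ violated clauses. For fixed $k$ and $\alpha\to\infty$, problems of this kind reduce to mean field spin glasses \cite{Pan18,Sen18}. For the uniform model, Panchenko \cite{Pan26a,Pan26b} recently expressed $\lim E(H^*)/n$ as an infimum over hierarchical trials of arbitrary depth, which does not by itself give an explicit value. For regular not-all-equal formulas, Bartha, Sun and Zhang \cite{BSZ19} improved the first moment bound at densities up to $4^k/k$, using one-step replica symmetry breaking, and conjectured that their correction has the right order. They also proved that the one-step formula ceases to be exact by a density of order $4^k/k^3$, that is, for $p$ of order $k^{3/2}2^{-k/2}$. One should therefore not expect that formula to be exact for all $p$ at a given $k$.

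We determine the correction to the first moment bound, with its constant, for all $p$ at once. Let $\beta$ be the root in $(0,2^{1-k})$ of
\begin{equation}\label{eq:beta}
\Big(\frac{1+\beta}2\Big)^k-\beta=(1-\beta)u,
\end{equation}
and let $N_1,N_2$ be independent Poisson variables with means $\lambda$ and $(1-p)\lambda$. Put
\begin{align*}
I&=u\ln(1-p)+\Big(\frac k2-1+u\Big)\ln(1-\beta)+\Big(\frac k2-ku\Big)\ln(1+\beta),\\
\delta&=\prob(N_1<N_2)+\tfrac12\prob(N_1=N_2).
\end{align*}
Theorems \ref{thm:upper} and \ref{thm:lower} show that there is an absolute constant $k_0$ such that, for all $k\ge k_0$ and $p\in(0,1)$, a regular formula is w.h.p.
\begin{equation}\label{eq:main}
\text{$p$-satisfiable if }\ \alpha<\frac{\ln2-\delta-2k^6M^2}{I},\qquad
\text{not $p$-satisfiable if }\ \alpha>\frac{\ln2-\delta+k^3M^2}{I}.
\end{equation}
The first moment bound is $(\ln2)/I$, and $\delta$ lies between constant multiples of $M/\sqrt k$ and $M$. So, up to a power of $k$, the error in (\ref{eq:main}) is the square of the correction. Section \ref{sec:disc} draws the consequences for the critical degree and for the uniform model.

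Both bounds count assignments that no single flip improves. For upper bounds at $p=1$ this idea is due to \cite{DB97,KKKS98}. Our law on clause patterns is the balanced weighting of \cite{AcP04,ANP07}, and we use concentration as in \cite{ANP07,RARS10}. Controlling the free variables in a second moment, and marking critical occurrences, go back to \cite{CP12,CP16}. The steps that make the present argument uniform in $p$ are Lemmas \ref{lem:weights}, \ref{lem:dec} and \ref{lem:near}.

Throughout, $k\ge k_0$ and $p\in(0,1)$. The constants $c,C>0$ are absolute and may change from line to line. So are the constants in $O(\cdot)$, except in estimates as $n\to\infty$, which may depend on all fixed parameters. We often use the Hellinger bound $d^2(P,Q)\triangleq\sum(\sqrt P-\sqrt Q)^2\le D(P\|Q)$, together with data processing.

\section{Upper Bound via First Moment of Local Optima}
We work in a slightly larger family of models. Given $\alpha$, put $r=k\alpha/2$ and fix an integer $R\ge r$. In the \emph{$R$-model} each literal owns $R$ slots, and the $km$ positions are mapped to the slots by a uniformly random injection. The regular model is the case $R=r$, and large $R$ will approximate the uniform model. We take $km$ even. The following fact is used repeatedly.

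\smallskip\noindent
\textbf{(F)} Suppose $N$ objects receive a uniformly random arrangement of a given multiset of labels of $L$ kinds. Then the mean of a nonnegative function of the labels is at most $(N+1)^L$ times its mean under independent labels with the same frequencies.

\smallskip\noindent
Indeed, under independent labels the given counts are the likeliest of at most $(N+1)^L$ possibilities.

Under an assignment, each clause has a \emph{pattern} $\xi\in\{\pm1\}^k$, where $+1$ means true. Let $|\xi|$ be the number of true entries, $\f$ the all-false pattern, and $U$ the uniform law on patterns. The empirical law of the $m$ patterns is the \emph{profile} of the assignment. A law is \emph{balanced} if $|\xi|$ has mean $k/2$. In the regular model every profile is balanced. By (F), the expected number of assignments with profile $\nu'$ is at most
\begin{equation}\label{eq:count}
\exp\big(n(\ln2-\alpha D(\nu'\|U))+o(n)\big).
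\end{equation}
Equality holds for balanced $\nu'$, since a balanced sequence of patterns has probability
$\prod_{0\le i<km/2}\frac{(Rn-i)^2}{(2Rn-2i)(2Rn-2i-1)}\ge2^{-km}$.

Define
\[
g(\xi)=\frac{\prod_i(1-\beta\xi_i)-\beta\prod_i(1-\xi_i)}{1-\beta},\qquad \nu=gU,\qquad \Sigma=\ln2-\alpha I .
\]
Let $\bar\nu$ give mass $u$ to $\f$ and equal masses to the other patterns, and put $\bar I=D(\bar\nu\|U)$.

\begin{lemma}\label{lem:basic}
(a) $p^2/2\le\varphi\le p^2$ and $2^{-k}\le M\le2^{-k(1/2+p/12)}$.

(b) The root $\beta$ exists, is unique, and equals $p2^{-k}(1+O(k2^{-k}))$. The law $\nu$ is balanced and has full support, with $\nu(\f)=u$ and $D(\nu\|U)=I$. Moreover $2^{-k}\varphi\le\bar I\le I\le2^{-k}\varphi(1+Ck2^{-k})$.

(c) If $\nu'$ is balanced and $\nu'(\f)\le u$, then $E_{\nu'}\ln g\ge I$, with equality if $\nu'(\f)=u$.
\end{lemma}
\begin{proof}
(a) The first claim follows from $\varphi=\sum_{j\ge2}p^j/(j(j-1))$. Put $s=\sqrt{1-p}$ and $v=1-s\ge p/2$, so that $M=2^{-kv^2/\varphi}$. We have $\varphi-v^2=2s(1-s+s\ln s)\ge0$. Since $t\ln(1/t)\le(1-t)-(1-t)^2/2$ on $(0,1]$, we also have $\varphi=\int_s^14t\ln(1/t)\,dt\le2v^2(1-v/3)$.

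(b) The difference of the two sides of (\ref{eq:beta}) is $p2^{-k}$ at $0$ and has derivative $-1+O(k2^{-k})$ on $[0,2^{1-k}]$. This gives the claim on $\beta$. The polynomial $g$ has constant term $1$ and no linear terms. Its values are
\begin{equation}\label{eq:g}
g(\f)=1-p,\qquad g(\xi)=(1-\beta)^{|\xi|-1}(1+\beta)^{k-|\xi|}\quad(\xi\ne\f).
\end{equation}
The properties of $\nu$ follow. Next,
$\bar I-2^{-k}\varphi=(1-u)\ln\frac{1-u}{1-2^{-k}}-p2^{-k}\in[0,Cp^24^{-k}]$.
By the chain rule, $I-\bar I$ is $1-u$ times the divergence between $\nu$ and $U$ conditioned on $\xi\ne\f$. The corresponding density is proportional to $\prod_i(1-\beta\xi_i)$, which is $1+O(k\beta)$ and has variance $O(k\beta^2)$. Bounding the divergence by $\chi^2$ gives $0\le I-\bar I\le Ck\beta^2$.

(c) By (\ref{eq:g}), $\ln g$ is an affine function of $|\xi|$ plus a negative multiple of $1\{\xi=\f\}$.
\end{proof}

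Call a position \emph{critical} if the other $k-1$ entries of its clause are false. A slot is critical if it is matched to a critical position. Let $A_v$ and $B_v$ count the critical slots of the true and the false literal of variable $v$, and put $\Delta_v=A_v-B_v$. If $v$ occurs at most once in each clause, flipping $v$ changes $H$ by $\Delta_v$. For an assignment with profile $\nu'$, the sums of the $A_v$ and of the $B_v$ are $n$ times
\[
a(\nu')=\alpha\nu'(|\xi|=1)\qquad\text{and}\qquad b(\nu')=k\alpha\nu'(\f).
\]
Given the patterns, the $A_v$ and $B_v$ are independent $\Bin(R,a(\nu')/R)$ and $\Bin(R,b(\nu')/R)$ variables conditioned on these two sums.

Say that $(a,b)$ is \emph{$\eta$-close} if $\sqrt a\pm\sqrt b=\sqrt\lambda\,(1\pm\sqrt{1-p})(1+O(\eta))$ for both signs. We have $a(\nu)=k\alpha2^{-k}(1+\beta)^{k-1}$ and $b(\nu)=k\alpha2^{-k}(1-p)$. Hence Lemma \ref{lem:basic} gives
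\begin{equation}\label{eq:close}
0\le\Sigma\le k^{-5}\quad\Longrightarrow\quad (a(\nu),b(\nu))\text{ is $(\Sigma+k2^{-k})$-close and }r=2^{k-1}\lambda(1+O(k^{-5})).
\end{equation}
The next lemma describes the law of $\Delta_v$ before the conditioning.

\begin{lemma}\label{lem:field}
We have $cM/\sqrt k\le\delta\le M/2$, and $\delta\le CM/\sqrt k$ if $p\le1/2$. Let $(a,b)$ be $\eta$-close with $k2^{-k}\le\eta\le k^{-2}$, and let $R\ge2^{k-2}a$. Let $A\sim\Bin(R,a/R)$ and $B\sim\Bin(R,b/R)$ be independent, and put $\Delta=A-B$ and $\pi_0=\prob(\Delta=0)$. Then
\begin{equation}\label{eq:stab}
\prob(\Delta<0)+\tfrac12\pi_0=\delta(1+O(k\eta)).
\end{equation}
Moreover $\prob(\Delta=j)\le\pi_0e^{\vartheta j}$ for all $j\ge0$, for some $\vartheta>0$, where
\[
a\pi_0^2\le CM^2,\ \ \vartheta\le\min\{1,C\sqrt{k/a}\}\quad(p\le\tfrac12);\qquad
\pi_0\le CM,\ \ a\le Ck,\ \ e^\vartheta\le Ck\quad(p>\tfrac12).
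\]
\end{lemma}
\begin{proof}
By continuity assume $b>0$. The variable $\Delta$ is a sum of $R$ independent steps in $\{0,\pm1\}$. The steps $+1$ and $-1$ have probabilities $a_1/R$ and $b_1/R$, where $a_1=a(1-b/R)$ and $b_1=b(1-a/R)$. Since $a_1-b_1=a-b$, the pair $(a_1,b_1)$ is also $\eta$-close. Cauchy's formula for $E z^\Delta$ on the circle of radius $s=\sqrt{b_1/a_1}$ gives
\begin{gather}
\prob(\Delta=j)=s^{-j}\int_{-\pi}^{\pi}\cos(j\theta)\Big(1-\frac{\psi(\theta)}R\Big)^R\frac{d\theta}{2\pi},\label{eq:cauchy}\\
\psi(\theta)=(\sqrt{a_1}-\sqrt{b_1})^2\cos^2\tfrac\theta2+(\sqrt{a_1}+\sqrt{b_1})^2\sin^2\tfrac\theta2.\notag
\end{gather}
As $1+2\sum_{j\ge1}s^j\cos j\theta=(a-b)/\psi(\theta)$, summation yields
\begin{equation}\label{eq:kernel}
2\prob(\Delta<0)+\pi_0=\int\frac{a-b}{\psi}\Big(1-\frac\psi R\Big)^R\frac{d\theta}{2\pi},
\qquad 2\delta=\int\frac{\lambda p}{\psi_0}e^{-\psi_0}\frac{d\theta}{2\pi}.
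\end{equation}
The second identity is the Poisson case, with $\psi_0=\ln(1/M)+4\lambda\sqrt{1-p}\sin^2(\theta/2)$. The kernel $\lambda p/\psi_0$ has mean one, so $2\delta\le M$. Both $\lambda p^2$ and $\ln(1/M)$ are of order $k$. Restricting the integral to $|\theta|\le\lambda^{-1/2}$ therefore gives $\delta\ge cM/\sqrt k$. If $p\le1/2$, then $\psi_0\ge\ln(1/M)+c\lambda\theta^2$, which gives $\delta\le CM/\sqrt k$.

Uniformly in $\theta$, the two kernels in (\ref{eq:kernel}) have ratio $1+O(\eta)$, and $(1-\psi/R)^R=e^{-\psi_0(1+O(\eta))}$. By Jensen's inequality the first integral is $(1+O(\eta))(2\delta)^{1+O(\eta)}$. This proves (\ref{eq:stab}). The bounds on $\pi_0$ follow from (\ref{eq:cauchy}) and the same lower bounds on $\psi_0$.

For $p\le1/2$, (\ref{eq:cauchy}) allows $\vartheta=\ln(1/s)\le(\sqrt{a_1}-\sqrt{b_1})/\sqrt{b_1}$. For $p>1/2$ we have $a\le Ck$, and $\prob(A=i+1)\le2a\prob(A=i)$ allows $e^\vartheta=2a$.
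\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $k\ge k_0$ and $p\in(0,1)$. If $\alpha I>\ln2-\delta+k^3M^2$, then w.h.p.\ a regular formula is not $p$-satisfiable. The same holds in every $R$-model with $\bar I$ in place of $I$.
\end{theorem}
\begin{proof}
The expected number of variables repeated within a clause is bounded, so w.h.p.\ there are at most $\ln n$ of them. An optimal assignment with the fewest ones satisfies $\Delta_v\ge\sigma_v$ at all other variables. We count assignments that satisfy this inequality with at most $\ln n$ exceptions and have a given balanced profile $\nu'$ with $\nu'(\f)\le u$. There are polynomially many profiles.

Put $G=\alpha D(\nu'\|\nu)$, and let $\delta'$ be the left side of (\ref{eq:stab}) for $(a(\nu'),b(\nu'))$. By Lemma \ref{lem:basic}(c), $\alpha D(\nu'\|U)\ge\alpha I+G$. For a uniform $\sigma$ and unconditioned binomials, the events $\Delta_v\ge\sigma_v$ are independent and have probability $1-\delta'$. By (\ref{eq:count}) and (F), the expected count is at most $\exp(n(\Sigma-G-\delta')+o(n))$.

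By hypothesis $\Sigma<\delta-k^3M^2$. The exponent is thus bounded away from zero and negative if $\Sigma<0$ or $G\ge\delta$. In the remaining case, the Hellinger bound gives
\[
\big(\sqrt{a(\nu')}-\sqrt{a(\nu)}\big)^2\le G,\qquad \big(\sqrt{b(\nu')}-\sqrt{b(\nu)}\big)^2\le kG.
\]
Since $\sqrt\lambda(1-\sqrt{1-p})\ge c\sqrt k$, (\ref{eq:close}) shows that $(a(\nu'),b(\nu'))$ is $(\sqrt G+kM)$-close. By (\ref{eq:stab}),
\[
G+\delta'\ge G+\delta-CkM(\sqrt G+kM)\ge\delta-Ck^2M^2>\Sigma+M^2 .
\]
Markov's inequality completes the regular case.

For general $R$, replace $\nu$ and $I$ by $\bar\nu$ and $\bar I$. Then $D(\nu'\|U)\ge\bar I+D(\nu'\|\bar\nu)$ for every $\nu'$ with $\nu'(\f)\le u$, balanced or not. Also (\ref{eq:close}) persists, because $a(\bar\nu)=k\alpha2^{-k}(1+O(p2^{-k}))$.
\end{proof}

\section{Weighted Second Moment}
We first count pairs of assignments without weights. Let $\sigma,\tau$ differ in $xn$ variables, and put $q=1-2x$. Let $U_q$ be the law of a pair of patterns $(\xi,\xi')$ whose coordinate pairs are independent, with probabilities $(1+q\xi_i\xi_i')/4$. By (F), the expected number of pairs at distance $xn$ with joint profile $\omega$ is at most $e^{n\Psi(x,\omega)+o(n)}$, where
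\[
\Psi(x,\omega)=\ln2+h(x)-\alpha D(\omega\|U_q).
\]
Call $\omega$ \emph{admissible} if both its marginals are balanced and give mass $u$ to $\f$. Define the probability law $\omega_q=g(\xi)g(\xi')U_q/K(q)$. Its normalizing constant is
\begin{equation}\label{eq:K}
K(q)=1+\frac{L(\beta^2q)-2\beta L(\beta q)+\beta^2L(q)}{(1-\beta)^2},\qquad L(t)=(1+t)^k-1-kt .
\end{equation}

\begin{lemma}\label{lem:pair}
Let $\Sigma\ge0$ and let $\omega$ be admissible. Then
\[
\Psi(x,\omega)\le
\begin{cases}
2\Sigma-q^2/10-\alpha D(\omega\|\omega_q),&1/k\le x\le1,\\
2\Sigma-ck^{-5},&k^{-6}\le x\le1/k,\\
\Sigma+h(x),&0\le x\le k^{-6}.
\end{cases}
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}(c), $D(\omega\|U_q)=2I-\ln K(q)+D(\omega\|\omega_q)$. The first bound therefore amounts to $\ln2-h(x)-\alpha\ln K(q)\ge q^2/10$. From $\Sigma\ge0$ we get $\alpha\le2^{k+1}p^{-2}\ln2$. For $t\ge-1$ we have $0\le L(t)\le k^2t^2\max\{1,1+t\}^k$. So (\ref{eq:K}) gives
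\[
\alpha\ln K(q)\le1.4\cdot2^{-k}(L(q)+q^2).
\]
For $q\le0.98$ this is at most $q^2/10$, while $\ln2-h(x)\ge q^2/2$. For $0.98\le q\le1-2/k$ it is at most $1.4(1-x)^k\le1.4/e<0.52$, while $\ln2-h(x)>0.63$.

For the other bounds use the law $\omega^\circ=g(\xi)U_q$, for which $D(\omega\|U_q)=I+D(\omega\|\omega^\circ)$. The third bound is immediate. The events $\{\xi=\f\ne\xi'\}$ and $\{\xi'=\f\ne\xi\}$ have the same mass under $\omega$. For $x\le1/k$, their masses $e_1,e_2$ under $\omega^\circ$ satisfy $e_1\le kx2^{-k}$ and
\[
e_2-e_1=\frac{\beta(1-(1-x)^k)+2^{-k}\big((1+\beta q)^k-(1+\beta)^k\big)}{1-\beta}=\Theta(kxp2^{-k}).
\]
Hence $D(\omega\|\omega^\circ)\ge\frac12(\sqrt{e_2}-\sqrt{e_1})^2\ge ckxI$, with $c\le1$. It follows that
$2\Sigma-\Psi\ge\Sigma+ckx\,\alpha I-h(x)\ge ckx\ln2-h(x)$.
Since $h(x)\le7x\ln k$ for $x\ge k^{-6}$, the second bound follows.
\end{proof}

\emph{Remark:} If $\Sigma\ge k^{-5}$, then $\Psi<2\Sigma$ except at $x=1/2$, $\omega=\nu\otimes\nu$. This is the dominance condition of \cite{RARS10}. So the ratio of their two bounds is $1-O(k^{-5})$ uniformly in $p$, which proves their conjecture.

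To go further we introduce weights. Until Theorem \ref{thm:lower}, assume $0\le\Sigma\le k^{-5}$. Put $(a,b)=(a(\nu),b(\nu))$ and let $A,B,\Delta$ be as in Lemma \ref{lem:field}, which applies by (\ref{eq:close}). The weights enforce local optimality without changing the means of $A$ and $B$.

\begin{lemma}\label{lem:weights}
There are $\eps=O(kM)$ and functions $W_s(A,B)\in[0,1+\eps]$, $s\in\{0,1\}$, such that $W_s>0$ exactly when $\Delta\ge s$ and $A\le10a$, and
\[
EW_s=1,\quad E(W_sA)=a,\quad E(W_sB)=b,\quad
\tfrac12\sum_sE(W_s\ln W_s)<\delta_1\triangleq\delta+CkM\Sigma+Ck^2M^2 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal E_s=\{\Delta<s\}\cup\{A>10a\}$. Chernoff's bound gives $\prob(A>10a)\le e^{-13a}\le M^2$, so $\prob(\mathcal E_s)\le CM$. Put $\ell_0=1$, $\ell_1=(A-a)/E|A-a|$ and $\ell_2=(B-b)/E|B-b|$. We claim that
\begin{equation}\label{eq:ell}
E(|\ell_i|;\mathcal E_s)\le CkM,\qquad i=0,1,2.
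\end{equation}
A binomial with mean $\mu\ge1$ and success probability at most $1/2$ has mean absolute deviation at least $c\sqrt\mu$. Bernstein's inequality then gives $\prob(|\ell_i|>t)\le Ce^{-ct}$, and (\ref{eq:ell}) follows by splitting at $|\ell_i|=Ck$. This leaves $i=2$ with $b<1$. There $E|B-b|\ge b\prob(B=0)\ge cb$. Size biasing and Lemma \ref{lem:field} give $E(B;A\le B)\le b\prob(\Delta\le1)\le CkMb$. Also $E(B;A>10a)\le M^2b$. Thus (\ref{eq:ell}) holds in this case too.

Let $f_j=\operatorname{sgn}\ell_j$ and set $W_s=1_{\mathcal E_s^c}(1+\sum_{j=0}^2z_jf_j)$. The three moment conditions read
\[
\sum_jz_jE(\ell_if_j;\mathcal E_s^c)=E(\ell_i;\mathcal E_s),\qquad i=0,1,2.
\]
The matrix $(E\ell_if_j)$ is triangular, with unit diagonal and entries in $[-1,1]$. By (\ref{eq:ell}), the system has a solution with all $z_j=O(kM)$. So $|W_s-1|\le\eps$ outside $\mathcal E_s$, with $\eps=O(kM)$. Finally $E(W_s\ln W_s)\le E(W_s-1)^2\le\prob(\mathcal E_s)+\eps^2$. Average over $s$ and apply (\ref{eq:stab}).
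\end{proof}

Choose balanced profiles $\nu^{(n)}=\nu+O(1/n)$, which is possible because $\nu$ has full support. Define
\[
W(\sigma)=\prod_vW_{\sigma_v}(A_v,B_v),\qquad
Z=\sum_\sigma W(\sigma)\,1\{\sigma\text{ has profile }\nu^{(n)},\ W(\sigma)\le e^{\delta_1n}\}.
\]

\begin{lemma}\label{lem:first}
$E(Z)\ge e^{n\Sigma-o(n)}$.
\end{lemma}
\begin{proof}
Let the triples $(\sigma_v,A_v,B_v)$ be independent with law $\frac12W_s(i,j)\prob(A=i,B=j)$. By the equality case of (\ref{eq:count}), $E(Z)$ is at least $e^{n\Sigma-o(n)}$ times the probability that the $A_v,B_v$ have the sums prescribed by $\nu^{(n)}$ and that $W(\sigma)\le e^{\delta_1n}$. The prescribed sums are within $O(1)$ of their means, and the support of $(A_v,B_v)$ contains $(1,0),(2,0),(2,1)$. By the lattice local limit theorem, the first event has probability of order $1/n$. By Lemma \ref{lem:weights} and Hoeffding's inequality, the second fails with exponentially small probability.
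\end{proof}

Because the weights preserve the means, they affect nearly uncorrelated pairs only to second order. The following lemma makes this precise with a constant independent of $R$. That independence is needed because $R\to\infty$ as $p\to0$.

\begin{lemma}\label{lem:dec}
Let $(X_i,Y_i)$, $i\le2R$, be independent pairs of bits with laws $P_i$ of full support, forming two groups of $R$ identically distributed pairs. Suppose each $P_i$ is at most $R$ times the product of its marginals, and has correlation coefficient $\rho_i$ with $|\rho_i|\le\rho\le1/2$. Let $V(X),V'(Y)\in[0,1+\eps]$, where $\eps\le1$, have mean one and be symmetric within each group. Suppose $V$ is uncorrelated with every $X_i$, and $V'$ with every $Y_i$. Then for every product law $Q=\otimes Q_i$,
\[
E_Q(VV')\le1+C\sqrt\eps\,(\rho^2+\kappa^2),\qquad \kappa^2\triangleq\sum_id^2(P_i,Q_i).
\]
\end{lemma}
\begin{proof}
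Unmarked expectations and $L^2$ norms refer to $P=\otimes P_i$. Let $\chi_i,\chi_i'$ be the standardized bits. Write $V=\sum_TV_T\prod_{i\in T}\chi_i$, and similarly for $V'$. Then $V_\emptyset=1$, $V_{\{i\}}=0$ and $\sum_{T\ne\emptyset}V_T^2\le\eps$. Put $F=VV'$ and $\rho_T=\prod_{i\in T}\rho_i$. Since $EF=\sum_T\rho_TV_TV'_T$, we have $|EF-1|\le\rho^2\eps$. Hence $\bar F=F-EF$ satisfies $\bar F\le4\eps$ and $\|\bar F\|^2=E(F\bar F)\le8\eps$.

Up to an additive constant, $E(F\mid X_i,Y_i)$ equals $e_i\chi_i+e_i'\chi_i'+e_i''\chi_i\chi_i'$, where
\[
e_i=\sum_T\rho_TV_{T\cup i}V'_T,\qquad e_i'=\sum_T\rho_TV_TV'_{T\cup i},\qquad e_i''=\sum_T\rho_TV_{T\cup i}V'_{T\cup i}.
\]
The sums run over nonempty $T\not\ni i$. By Cauchy--Schwarz,
$\sum_ie_i^2\le\eps\sum_{|T|\ge2}|T|\rho^{2|T|-2}V_T^2\le2\rho^2\eps^2$,
and likewise for $e_i'$. Also $\sum_i|e_i''|\le\sum_{|T|\ge2}|T|\rho^{|T|-1}|V_TV'_T|\le2\rho\eps$, so $|e_i''|\le2\rho\eps/R$ by symmetry. As $E(\chi_i\chi_i')^2\le R$, the first-order part $F_1=\sum_iE(\bar F\mid X_i,Y_i)$ of the Hoeffding decomposition has $\|F_1\|\le C\rho\eps$.

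Now let $\zeta=\prod_i\zeta_i$ with $\zeta_i=\sqrt{Q_i/P_i}$, and put $v_i=1-(E\zeta_i)^2\le d^2(P_i,Q_i)$. The Hoeffding component of $\zeta$ indexed by $T$ has squared norm $\prod_{i\in T}v_i\prod_{i\notin T}(1-v_i)$. Thus $\bar\zeta=\zeta-E\zeta$ has norm at most $\kappa$, and its part of order at least two has norm at most $\kappa^2$. Therefore
\[
E_QF-EF=E(\bar F\zeta^2)=2E(\zeta)E(\bar F\bar\zeta)+E(\bar F\bar\zeta^2)\le2\kappa\|F_1\|+2\kappa^2\|\bar F\|+4\eps\kappa^2,
\]
which gives the claim.
\end{proof}

\begin{lemma}\label{lem:far}
Pairs at distance at least $k^{-6}n$ contribute at most $e^{n(2\Sigma+\gamma)+o(n)}$ to $E(Z^2)$, where $\gamma=0$ if $R=r$, and $\gamma=4^{-k}$ otherwise.
\end{lemma}
\begin{proof}
There are polynomially many values of $(x,\omega)$, and the exponents used below are upper semicontinuous in them. It suffices to bound these exponents at limit points, where $\omega$ is admissible. Put $G=q^2/10+\alpha D(\omega\|\omega_q)$. Since $W(\sigma)W(\tau)\le e^{2\eps n}$, Lemma \ref{lem:pair} settles the cases $x\le1/k$ and $G\ge2\eps$. So assume $G<2\eps$, which implies $|q|\le k^{-2}$.

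Condition on the patterns under both assignments. The slots fall into four classes according to their truth values $(t,t')\in\{\pm1\}^2$. Mark each slot by $(X,Y)\in\{0,1\}^2$, recording whether it is critical under $\sigma$ and under $\tau$. The marks are arranged uniformly within each class, independently between classes. Their frequencies are
\[
Q^{tt'}(X,Y)=\frac rR\,\frac{4}{1+qtt'}\,\hat\omega(t,t',X,Y)\qquad\text{for }(X,Y)\ne(0,0),
\]
where $\hat\omega$ is the law of the truth values and marks at a random position of a sample from $\omega$. By (F) we may treat the marks as independent. As $\Psi\le2\Sigma-G$, it remains to show that the two weights of any one variable have a product of mean at most $1+G+\gamma$.

Define $Q_*^{tt'}$ in the same way from $\omega_q$, and put $\mu_+=a/R$, $\mu_-=b/R$. The definition of $\omega_q$ gives
\begin{align*}
Q_*^{tt'}(X=1)&=\mu_t\,\frac{(1-\beta t')(1+\beta q)^{k-1}-\beta(1-t')(1+q)^{k-1}}{(1-\beta)K(q)}=\mu_t(1+O(k\beta|q|)),\\
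Q_*^{tt'}(1,1)&=\frac Rr\,\mu_t\mu_{t'}\frac{(1+q)^{k-1}}{K(q)}=\frac Rr\,\mu_t\mu_{t'}(1+O(k|q|)),
\end{align*}
and symmetrically for $Y=1$. Let $P^{tt'}$ have means exactly $\mu_t,\mu_{t'}$ and the same mass at $(1,1)$ as $Q_*^{tt'}$. Since $R\mu_\pm/r\le2^{2-k}$, its masses at $(1,0)$ and $(0,1)$ are at least $\mu_t/2$ and $\mu_{t'}/2$. It is at most $2R/r\le R$ times the product of its marginals. Its correlation coefficient is $O(2^{-k})$ in general, and at most $|q|$ in absolute value when $R=r$. Furthermore,
\[
R\,d^2(P^{tt'},Q_*^{tt'})\le Cak^2\beta^2q^2\le q^2,\qquad
R\,d^2(Q_*^{tt'},Q^{tt'})\le Cr\,d^2(\hat\omega,\hat\omega_q)\le CkG .
\]
In the second estimate the term of $(0,0)$ is at most eight times the sum of the other three, by Cauchy--Schwarz and $Q_*^{tt'}(0,0)\ge1/2$.

Each variable has $R$ slots in some class $(+,t')$ and $R$ slots in $(-,-t')$. By Lemma \ref{lem:weights} and symmetry, its two weights satisfy the hypotheses of Lemma \ref{lem:dec}, with $\kappa^2\le CkG$ and $\rho^2\le C(G+\gamma)$. The mean of their product is at most $1+Ck\sqrt\eps\,(G+\gamma)\le1+G+\gamma$.
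\end{proof}

It remains to treat close pairs. Here we use local optimality.

\begin{lemma}\label{lem:near}
Pairs at distance at most $k^{-6}n$ contribute at most $\exp(n(\Sigma+\delta_1+1.4k^6M^2)+o(n))$ to $E(Z^2)$.
\end{lemma}
\begin{proof}
Let $S$ be the set where two contributing assignments $\sigma,\tau$ differ, with $|S|=xn$. At the cost of a factor two, assume $\sigma_v=1$ on at least half of $S$. All counts $A_v,B_v$ below refer to $\sigma$. Since $\Delta_v\ge\sigma_v$, we have $\sum_{v\in S}\Delta_v=wxn$ with $w\ge1/2$. We bound $W(\tau)$ by $e^{\delta_1n}$, and of the conditions on $\tau$ we keep only $H(\tau)=H(\sigma)$.

The total weight of the assignments with profile $\nu^{(n)}$ has mean at most $e^{n\Sigma+o(n)}$, by (\ref{eq:count}) and (F). Put $x_0=k^5M^2$. The sets with $x\le x_0$ number at most $e^{nh(x_0)}$, and $h(x_0)\le1.4k^6M^2$. So we may fix $x\in[x_0,k^{-6}]$ and $w$. We show that the corresponding sets contribute only a factor $e^{o(n)}$.

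\emph{Number of sets.} Apply (F) and absorb $W(\sigma)$ into the law of the $(A_v,B_v)$. The $\Delta_v$ become independent and nonnegative, with $\prob(\Delta_v=j)\le2\pi_0e^{\vartheta j}$. There are at most $(e(1+w))^{xn}\le(3ew)^{xn}$ ways to write $wxn$ as an ordered sum of $xn$ nonnegative integers. So the expected number of sets $S$ with the given $x,w$ is at most $e^{xn\Lambda}$, where
\[
\Lambda=\min\{\ln(e/x),\ \ln(45\pi_0w/x)+\vartheta w\}\le2k .
\]

\emph{Probability that $H(\tau)=H(\sigma)$.} Fix $S$. Condition on the patterns under $\sigma$ and on the set of critical slots, with $W(\sigma)>0$. We suppress the $O(1/n)$ rounding of $\nu$, for which the estimates below leave room. Let $x_+,x_-$ be the fractions of the critical true and critical false slots that belong to $S$. The corresponding fractions among the other true and false slots are
\[
y_+=\frac{Rx-ax_+}{R-a},\qquad y=\frac{Rx-bx_-}{R-b}.
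\]
We have $ax_+-bx_-=wx$, $x_+\le10x$ and $y_+,y\le2x$. Also $y_+\ge y-wx/(R-a)$.

Write $H(\tau)-H(\sigma)=wxn-J$, where $J=\sum_iJ_i$ is a sum over clauses:
\begin{itemize}
\item for a violated clause with $j$ flipped entries, $J_i=-\max\{j-1,0\}$;
\item for a clause with one true entry, $J_i=1$ if that entry and some other entry are flipped, and $J_i=0$ otherwise;
\item for any other clause, $J_i=-1$ if it becomes violated, and $J_i=0$ otherwise.
\end{itemize}
By (F), up to a polynomial factor it suffices to bound $\Pi=\prob(J\ge wxn)$ when the four kinds of positions are flipped independently with probabilities $x_+,x_-,y_+,y$. The number of positive $J_i$ is then binomial with mean at most $20kax^2n$. Chernoff's bound gives
\begin{equation}\label{eq:pois}
\Pi\le T^{-wxn},\qquad T\triangleq\frac{w}{60kax}.
\end{equation}

For small $p$ we also need the cancellation in $J$. By (\ref{eq:g}) and $(1-\beta)^k>1-p$, the number of clauses with $j\ge2$ true entries lies between $\binom kjbn/k$ and $\binom kjan/k$. Hence the expected change of $H/n$ under independent flips satisfies
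\[
wx-\frac{EJ}n\ge ax_+(1-y)^{k-1}-\frac bk\big(1-(1-x_-)^k\big)+\frac bk\sum_{j\ge2}\binom kjy_+^j(1-y)^{k-j}.
\]
Taking tangents at $y$ to a concave and to a convex function, we get
\[
1-(1-x_-)^k\le kx_-(1-y)^{k-1}+\sum_{j\ge2}\binom kjy^j(1-y)^{k-j},\qquad y_+^j\ge y^j-jy^{j-1}\frac{wx}{R-a}.
\]
So the expected change is at least $wx\big((1-y)^{k-1}-b/(R-a)\big)\ge wx/2$. In other words, $EJ\le wxn/2$.

If $p\le1/2$, then $b\ge a/3$ and $x_-\le30x$. Using $\max\{j-1,0\}^2\le j(j-1)$, we find that each of the three kinds of clauses contributes at most $Ckax^2n$ to $\sum_iEJ_i^2$. For independent $J_i\le1$, Bernstein's inequality states that $\prob(J\ge EJ+t)\le\exp(-t^2/(2\sum_iEJ_i^2+2t/3))$. Thus
\begin{equation}\label{eq:gauss}
\Pi\le\exp\Big(-xn\,\frac{cw^2}{kax+w}\Big)\qquad\text{if }p\le\tfrac12.
\end{equation}

\emph{Comparison.} We check that $e^{xn\Lambda}\Pi\le1$. Suppose first that $T\ge k^2$. By Lemma \ref{lem:field}, $a\pi_0^2\le CkM^2$ and $\vartheta+1\le\ln k^2$. As $x\ge x_0$, we have $(45\pi_0w/x)^2\le CwTk^2M^2/x\le wT/k^2$. Therefore
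\[
\Lambda-w\ln T\le\tfrac12\ln w+(\vartheta-\ln k^2)w-(w-\tfrac12)\ln(T/k^2)\le\tfrac12\ln w-w<0,
\]
and (\ref{eq:pois}) suffices.

Now suppose $T<k^2$, that is, $w<60k^3ax$. Then $a>k^3/120$, which forces $p\le1/2$. We may assume $\Lambda>0$, so that $\vartheta w\ge1$ or $45e\pi_0w\ge x$. In the first case $w^2\ge ca/k$. In the second, $w^2\ge cax^2/M^2$. Since $x_0\le x\le k^{-6}$, both give $w^2\ge ck^5ax$. Then (\ref{eq:gauss}) yields $\Pi\le e^{-ck^2xn}$, while $\Lambda\le2k$.
\end{proof}

We now drop the assumption $\Sigma\le k^{-5}$ and combine the estimates.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\ge k_0$, $p\in(0,1)$ and $\alpha I<\ln2-\delta-2k^6M^2$. Then a regular formula is $p$-satisfiable w.h.p. Moreover, in every $R$-model,
\begin{equation}\label{eq:sm}
\prob\big(H^*\le um+O(1)\big)\ge e^{-\gamma n-o(n)},
\end{equation}
where $\gamma=0$ if $R=r$ or $\Sigma\ge k^{-5}$, and $\gamma=4^{-k}$ otherwise.
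\end{theorem}
\begin{proof}
We use $\prob(Z>0)\ge E(Z)^2/E(Z^2)$. If $\Sigma\ge k^{-5}$, let $Z$ simply count the assignments with profile $\nu^{(n)}$. Then $E(Z)=e^{n\Sigma+o(n)}$. Lemma \ref{lem:pair}, applied at limit points as before, gives $E(Z^2)\le e^{2n\Sigma+o(n)}$. If $\Sigma<k^{-5}$, take the weighted $Z$. The hypothesis $\Sigma>\delta+2k^6M^2$ implies $\Sigma\ge\delta_1+1.4k^6M^2$. So Lemmas \ref{lem:first}, \ref{lem:far} and \ref{lem:near} give (\ref{eq:sm}).

In the regular model, exchanging two slots changes $H^*$ by at most two. Azuma's inequality gives $\prob(|H^*-EH^*|>t)\le2e^{-t^2/(8km)}$. Together with (\ref{eq:sm}), this shows that $H^*\le um+o(n)$ w.h.p. By continuity the hypothesis also holds for some $p_1>p$. Applying the conclusion to $p_1$ proves $p$-satisfiability.
\end{proof}

\section{Threshold Estimates and Discussion}\label{sec:disc}
The two theorems prove (\ref{eq:main}). Since $M^2\le2^{-k}$ and regular densities are spaced $2/k$ apart, both $\alpha(p)$ and $\alpha^*(p)$ equal
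\[
\frac{\ln2-\delta}{I}\big(1+O(k^62^{-k})\big)
\]
uniformly in $p$. Unless $p$ is small, the window in (\ref{eq:main}) is much narrower than that spacing.

\begin{corollary}
Let $k\ge k_0$ and $100(\ln k)/k\le p<1$. Put
\[
r_k(p)=\frac{k(\ln2-\delta)}{2I},\qquad e_k(p)=2k^7p^{-2}2^{-kp/6}\le k^{-2}.
\]
W.h.p.\ a regular formula is $p$-satisfiable if $r<r_k(p)-e_k(p)$, and is not if $r>r_k(p)+e_k(p)$. So at most one degree is undecided. If $r_k(p)$ is farther than $e_k(p)$ from every integer, then $\alpha(p)=2\lfloor r_k(p)\rfloor/k$.
\end{corollary}
\begin{proof}
Multiply (\ref{eq:main}) by $k/2$. By Lemma \ref{lem:basic}, $k^7M^2/I\le e_k(p)$.
\end{proof}

For the uniform model we need two published results. First, for large $k$ a uniform formula with $\alpha\le2^k\ln2-k$ is satisfiable w.h.p.\ \cite{AcP04}. Second, let $F$ be a function of independent variables $X$, and let $F^{(i)}$ be its value after the $i$th is resampled. If $\sum_iE((F-F^{(i)})_+^2\mid X)\le v$ almost surely, then $\prob(F>EF+t)\le e^{-t^2/(4v)}$ \cite{BLM03}. Resampling a clause raises $H^*$ by at most one, and only if a fixed optimal assignment violates the new clause. Taking $F=-H^*$ therefore gives
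\begin{equation}\label{eq:blm}
\prob(H^*<EH^*-t)\le\exp\big(-2^kt^2/(4m)\big).
\end{equation}

\begin{theorem}[Uniform model]
Let $k\ge k_0$ and $p\in(0,1)$. W.h.p.\ a uniform formula is $p$-satisfiable if $\alpha<2^k(\ln2-\delta-3k^62^{-k})/\varphi$, and is not if $\alpha>2^k(\ln2-\delta+k^32^{-k})/\varphi$.
\end{theorem}
\begin{proof}
Draw an independent uniform slot for each position in turn. If it is already occupied, redraw uniformly among the free slots. The first draws form a uniform formula, and the final choices form an $R$-formula. The number of redraws is dominated by $\Bin(km,r/R)$. So for any fixed $\eta>0$ and large enough $R$, the two values of $H^*$ differ by at most $\eta n$, except with probability at most $e^{-n}$. The upper bound now follows from $\bar I\ge2^{-k}\varphi$ and Theorem \ref{thm:upper}, applied with a slightly smaller $p$.

For the lower bound put $p_1=p(1+k2^{-k})$. If $p_1\ge1-2^{-k}$, then $\varphi\ge1-Ck^22^{-k}$. Hence $\alpha\le2^k\ln2-k$, and the formula is satisfiable w.h.p.

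Otherwise $\varphi'\le Ckp$ on $[p,p_1]$, so $\varphi(p_1)=\varphi(p)(1+O(k^22^{-k}))$. The two Poisson means for $p_1$ then form a $k2^{-k/2}$-close pair. Letting $R\to\infty$ in (\ref{eq:stab}) gives $\delta(p_1)=\delta(p)+O(k^22^{-k})$. Thus the hypothesis of Theorem \ref{thm:lower} holds at $p_1$. Its constant $\gamma$ is nonzero only if $\Sigma<k^{-5}$, and then $\alpha2^{-k}p^2\ge c$. In either case $\gamma n\le Cp^28^{-k}m$.

Put $t=kp4^{-k}m/3$, so that $(1-p_1)2^{-k}m=um-3t$. By (\ref{eq:sm}) and the coupling, a uniform formula has $H^*\le um-2t+O(1)$ with probability at least $e^{-\gamma n-o(n)}$. The right side of (\ref{eq:blm}) is $\exp(-k^2p^28^{-k}m/36)$, which is exponentially smaller. Hence $EH^*\le um-t+O(1)$, and Azuma's inequality gives $H^*\le um$ w.h.p.
\end{proof}

At fixed $k$, the correction $\delta$ tends to $2^{-k-1}$ as $p\to1$, and to the standard Gaussian tail at $\sqrt{k\ln2}$ as $p\to0$. Together with Lemmas \ref{lem:basic} and \ref{lem:field}, this gives $\sup_p\delta=\Theta(k^{-1/2}2^{-k/2})$. In both models, this is therefore the exact order of the largest relative gap between the threshold and $\alpha_u$. For the uniform model, \cite{ANP07} bounded this gap by $O(k2^{-k/2})$.

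We have not computed $k_0$, so the results make no claim for the small values of $k$ tabulated in \cite{RARS10}. For $p<100(\ln k)/k$ the window in (\ref{eq:main}) may contain many degrees, and we do not identify the critical one.

\end{document}
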